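# Beating Breakpoint Enumeration in Uncapacitated Choice-Based Pricing with Three or More Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

The breakpoint exact algorithm (BEA) of Haering et al. (2023) optimizes $J$ prices for $M$ simulated customers in $O(J!\,M^J\log M)$ operations. We ask for which numbers of prices the exponent $J$ can be lowered in the worst case. For every fixed $J\ge3$, we give a randomized algorithm that solves the uncapacitated problem exactly in expected time $B^{O(1)}M^{J-\varepsilon}$. Here $B$ bounds the bit length of the rational data, and $\varepsilon>0$ is a very small absolute constant. Utilities are linear and decreasing in price, and no assumption is made on the draws. The same bound holds for two prices if the ratio of the two price coefficients is common to all customers. For two prices with arbitrary coefficients, such a bound would solve CNF satisfiability, with polynomially many clauses of unrestricted width, exponentially faster than exhaustive search. The algorithm uses the thin matrix product theorem of Alman and Vassilevska Williams (2026).

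**Keywords:** discrete choice models, optimal pricing, exact algorithms, breakpoints, fine-grained complexity

## 1 Introduction

A supplier of substitute products has to set their prices jointly. When demand follows a discrete choice model without closed-form probabilities, this can be done by simulation: $R$ draws for each of $N$ individuals give $M=NR$ customers with deterministic utilities. Paneque et al. (2021) write the resulting choice-based pricing problem (CPP) as a mixed integer linear program.

Haering et al. (2023) show that the prices can be fixed one at a time, from the cheapest upwards, each at its upper bound or at a *breakpoint* where some customer is indifferent. Their breakpoint exact algorithm (BEA) enumerates these choices in $O(J!\,M^J\log M)$ operations. In their experiments it is the fastest method for one or two prices, and spatial branch and bound overtakes it from three prices on. Haering et al. (2025) add capacities, valid inequalities and a heuristic.

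If each customer has a single price coefficient, the CPP is unit-demand envy-free pricing with unlimited supply, which is APX-hard when $J$ is part of the input (Guruswami et al., 2005). For finite mixtures of logit models, van de Geer and den Boer (2022) give an approximation algorithm that is exponential in the number of segments, and Zhu et al. (2026) give exact formulations over price grids.

Enumeration has recently been beaten for other problems. Alman and Vassilevska Williams (2026) obtain polynomial speed-ups for 3SUM and all-pairs shortest paths. These do not carry over to geometric problems in general, and Fischer (2026) gives new evidence that many such problems remain hard.

To our knowledge, no exact algorithm for the CPP has a worst-case exponent below $J$, and no evidence has been given that this exponent is necessary. We prove two results.

- **The exponent can be lowered for every fixed $J\ge3$.** It can also be lowered for $J=2$ when the ratio of the price coefficients is common to all customers (Theorem 5.3). This covers unit-demand envy-free pricing with unlimited supply for every fixed $J\ge2$. The algorithm is exact and randomized, and its running time is polynomial in the bit length.
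- **Lowering it for two prices in general would give a faster satisfiability algorithm** for formulas of polynomial size and unrestricted width (Theorem 6.2).

Unless that satisfiability algorithm exists, the exponent of the BEA is therefore optimal exactly when $J\le2$. Our saving in the exponent is very small, and we claim no practical speed-up.

Section 2 defines the problem, and Section 3 reduces it to subproblems in which prices interact in pairs. Section 4 shows how to select good breakpoints without listing all of them. Section 5 assembles the algorithm, Section 6 gives the reduction from satisfiability, and Section 7 concludes.

## 2 Problem definition

There are $J$ products with unlimited supply, and an opt-out alternative $0$ with price $p_0=0$. Simulated customer $n\in\{1,\dots,M\}$ has a choice set $C_n\subseteq\{1,\dots,J\}$ and utilities

$$U_{0n}=c_{0n},\qquad U_{jn}=c_{jn}+\beta_{jn}p_j\quad(j\in C_n),\qquad \beta_{jn}<0.$$

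An alternative of maximum utility is a *top* alternative. As in Haering et al. (2023), a customer pays the highest price among their top alternatives. With $F(p)$ the sum of all payments, the CPP is

$$\max\{F(p): p_j^L\le p_j\le p_j^U,\ j=1,\dots,J\},\qquad p^L\ge0. \tag{1}$$

The function $F$ is upper semicontinuous, so the maximum is attained. A two-price instance has a *common ratio* if $\beta_{1n}/\beta_{2n}$ is the same for all customers who consider both products.

The data are arbitrary rationals of at most $B$ bits, with $B\ge\log_2M$. The notation $\tilde O$ hides factors polynomial in $B$, and all hidden constants may depend on $J$. Every number computed below has $O(B)$ bits.

## 3 Problem properties and reformulation

### 3.1 Breakpoints

We use the following form of Proposition 4.1 of Haering et al. (2023).

**Proposition 3.1.** *There are an optimal solution $p^*$ and a numbering of the products with $p_1^*\le\dots\le p_J^*$ such that, for each $j$, either $p_j^*=p_j^U$, or some customer has both $j$ and an alternative $i<j$ among their top alternatives at $p^*$.*

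*Proof.* Take a maximizer with the largest coordinate sum. Suppose that a set $S\ni0$ of cheapest alternatives has been numbered, and let $T$ be the set of cheapest remaining products. Assume that no member of $T$ is at its upper bound or shares a top position with a member of $S$.

Raise all prices in $T$ slightly. A customer whose top alternatives all lie in $T$ pays more, and every other customer pays the same. This contradicts the choice of $p^*$. Hence some member of $T$ can be numbered next. □

For $J\ge3$, we enumerate the orderings and the first $J-3$ prices as the BEA does. This gives $O(M^{J-3})$ subproblems in $d=3$ prices $x\le y\le z$. For each customer, the fixed alternatives merge into a *fallback* with constant utility and a constant price of at most $p_{J-3}$. The price bounds and the inequalities $p_{J-3}\le x\le y\le z$ define a polytope $P$.

For $J=2$, each ordering gives one subproblem in $d=2$ prices $y\le z$. There we let $x=0$ denote the price of the opt-out, and there is no fallback.

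In a subproblem, each customer has at most six *tie hyperplanes*, on which two of their utilities agree. A *triple tie* is a point at which three of one customer's utilities agree. In one of the subproblems, $p^*$ is a vertex of the arrangement of the tie hyperplanes and the upper bounds.

### 3.2 Subdividing the price domain

A hyperplane *crosses* a relatively open convex set if it meets the set without containing it. We need two standard facts (see Matoušek, 2002, Chapter 6).

**Random triangulations** (Clarkson, 1987). Take a multiset of at most $n$ hyperplanes and a polytope with $O(1)$ facets, in fixed dimension $d$. Draw $r\le n$ of the hyperplanes at random, and form the bottom-vertex triangulation of the cells into which they cut the polytope. This partitions the polytope into $O(r^d)$ relatively open simplices. With probability at least $1/2$, each simplex is crossed by $O((n/r)\log n)$ of the hyperplanes. We always test this by brute force and redraw if necessary.

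**Zone theorem** (Edelsbrunner et al., 1993). The cells whose closures meet any given hyperplane have $O(r^{d-1})$ faces in total. For $d\le3$, Euler's formula also shows that a cell with $f$ facets is divided into $O(f)$ simplices.

Triple ties lie in codimension two, so a fine subdivision keeps them out of most of its parts. Overmars and Yap (1991) use the same principle for boxes.

**Proposition 3.2.** *Let $d=3$, or let $d=2$ with a common ratio. In expected time $\tilde O(M^{d-1/5})$, one can partition $P$ into $O(M^{3d/5})$ relatively open convex parts with $O(1)$ facets each, such that:*

1. *each part is crossed by at most $m=\Theta(M^{2/5}\log M)$ tie hyperplanes, and these are listed;*
2. *on each part, the total payment of the customers without a crossing hyperplane is a known affine function;*
3. *only $O(M^{3d/5-1/10})$ parts of dimension $d$ contain a triple tie.*

*Proof.* For $d=3$, take a random triangulation with $r=\lceil M^{3/5}\rceil$. Comparing every customer with every simplex takes $\tilde O(r^3M)$ time and gives the first two properties.

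The triple ties form $O(M)$ lines, and each line meets at most $r+1$ open cells. Let $f_C$ be the number of facets of cell $C$. Summing the zone theorem over the drawn planes and the facets of $P$ gives $\sum_Cf_C^2=O(r^3)$ (Aronov et al., 1994). By Cauchy–Schwarz, the $O(Mr)$ affected cells contain $O(\sqrt M\,r^2)=O(M^{17/10})$ simplices.

For $d=2$, the tie lines form three parallel families. Cut $P$ along every $\lceil M^{2/5}\rceil$-th line of each sorted family. The lines crossing a part can be read from the sorted lists. The demand for a product at a point is a two-dimensional orthogonal range count, which a range tree returns in $\tilde O(1)$ time. Removing the customers with crossing lines then gives the affine function. There are at most $M$ triple ties. □

A part of dimension $e\ge1$ can be searched *directly* in time $\tilde O(m^e)$. To do so, enumerate the $O(m^{e-1})$ lines of the arrangement induced on it, and sweep each line to evaluate $F$ at all vertices in the part. A part of dimension zero needs one evaluation. If the part contains $p^*$, this search finds an optimal solution.

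We call a part *regular* if it has dimension $d$ and contains no triple tie. Searching all other parts directly costs $\tilde O(M^{d-1/10})$.

### 3.3 Pairwise reformulation

Let $\sigma$ be a regular part. It lies in the interior of $P$, so the prices are strictly ordered on it. A *switch* consists of a customer $n$ and two alternatives $i<j$ that are both top for $n$ at some point of $\sigma$. Its tie hyperplane crosses $\sigma$, so there are at most $m$ switches.

**Proposition 3.3.** *On $\sigma$, the revenue is an affine function plus the sum of $(p_j-p_i)\mathbf 1[U_{jn}\ge U_{in}]$ over all switches.*

*Proof.* The tie hyperplane of a switch meets $\sigma$ in a connected set. On this set no third utility equals the two tied ones, so $i$ and $j$ are top throughout it.

Subtract from the payment of customer $n$ the terms of that customer's switches. A point with one top alternative lies on none of their hyperplanes, so the difference is affine near it. A point with two top alternatives $i<j$ lies on exactly one. Near it the payment is $p_i+(p_j-p_i)\mathbf 1[U_{jn}\ge U_{in}]$, so the difference is again affine. A locally affine function on a connected open set is affine. □

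Collecting terms gives

$$F(x,y,z)=G(x,y)+E(z)+(z-y)K(y,z)+(z-x)L(x,z). \tag{2}$$

Here $K$ counts the $(y,z)$-switches whose indicator is one, and $L$ does the same for the $(x,z)$-switches. The function $E$ contains the linear term in $z$ and the switches between the fallback and $z$. All other terms are in $G$. We use the same formulas for $G,E,K,L$ outside $\sigma$. Since price coefficients are negative, **$K$ is nondecreasing in $y$ and nonincreasing in $z$**.

Let $\bar p=\max_jp_j^U$. We define the following sets, keeping only values in $[0,\bar p]$.

- $X$ contains the values of $x$ on the hyperplanes of the switches between the fallback and $x$. For $d=2$, we put $X=\{0\}$.
- $Y_x$ contains the values of $y$, given $x$, on the hyperplanes of the switches between $y$ and a cheaper alternative.
- $Z_x$ contains the values of $z$, given $x$, on the hyperplanes of the $(x,z)$-switches.

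Finally, $\mathcal A$ is the multiset of lines in the $(y,z)$-plane given by the switches in $K$ and $E$. We draw $z$ vertically and call it the *height*. No line of $\mathcal A$ is vertical.

A *candidate* is a point $(x,y,z)\in\sigma$ with $x\in X$ and $y\in Y_x$ such that $(y,z)$ lies on a line of $\mathcal A$ (*first kind*) or $z\in Z_x$ (*second kind*). By Proposition 3.1, if $p^*\in\sigma$, then $p^*$ is a candidate.

Put $\chi=m$ for $d=3$ and $\chi=1$ for $d=2$. There are $O(\chi m^2)$ candidates. After $\tilde O(\chi m)$ preprocessing by sorting and planar point location, we can evaluate all terms of (2) in $\tilde O(1)$ time whenever $x\in X$ and $y\in Y_x$. For $d=2$, this uses that the lines of $\mathcal A$ are parallel.

## 4 Selecting breakpoints by matrix multiplication

We evaluate a small random sample of breakpoints and use matrix products to find those that improve on it. Counting around sampled pivots follows Chan et al. (2022), who build on Fredman (1976). Barba et al. (2019) extend Fredman's comparisons to polynomials.

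### 4.1 Batched comparisons

We use the following case of Theorem 1 in the preprint of Alman and Vassilevska Williams (2026).

**Thin matrix products.** *For every $\kappa>0$ there is $\gamma_0>0$ with the following property. Given integer matrices of sizes $m\times D$ and $D\times m$, with $D\le m^{1/10}$ and entries of absolute value $m^{O(1)}$, any prescribed set of at most $m^2/D^\kappa$ entries of their product can be computed in $O(m^2/D^{\gamma_0})$ operations on $O(\log m)$-bit integers.*

The next proof splits a geometric predicate into a low-rank part and a sparse part, as in Chan (2010).

**Proposition 4.1.** *Let $\Pi(u,v)\in\{0,1\}$ be a fixed Boolean combination of polynomial inequalities in two vectors of fixed length. There are $\alpha>0$ and $\gamma\in(0,1]$ such that the following holds for integers $2\le g\le m^\alpha$. Let each of $m$ rows $u$ and $m$ columns $v$ hold one vector for each of $g^{10}$ slots $s$. Let the slots have integer weights $0\le w_s\le m$. Then the sums*

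$$\sum_s w_s\,\Pi(u_s,v_s)$$

*can be computed for any $m^2/g$ prescribed pairs $(u,v)$ in expected time $\tilde O(m^2/g^\gamma)$.*

*Proof.* Fix a slot and replace $u_s$ by the vector of its monomials, of some constant dimension $d_0$. Then $\Pi$ depends only on the position of this point relative to $O(1)$ hyperplanes determined by $v_s$.

Form a random triangulation of a box containing the row points, using $g^{11}$ of the $O(m)$ column hyperplanes. Each simplex $\tau$ is crossed by hyperplanes of $\tilde O(m/g^{11})$ columns. Evaluate $\Pi$ explicitly between these columns and the rows in $\tau$. Over all slots this takes $\tilde O(m^2/g)$ time.

For every other column, $\Pi$ is constant on $\tau$. The remaining contributions thus form a matrix product with inner index $(s,\tau)$. The row entry is $w_s\mathbf 1[u_s\in\tau]$. The column entry is that constant value, or zero if the column crosses $\tau$.

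Pad the inner dimension to $D=g^a$, where $a$ depends only on $d_0$. Choose $\alpha\le1/20$ so small that $D\le m^{1/10}$ and that the triangulations and matrices are built in time $\tilde O(m^{3/2})$. Now apply the thin matrix product theorem with $\kappa=1/a$. □

Only finitely many predicates occur below, and none depends on $J$. We fix $\alpha$ and $\gamma$ valid for all of them and put $g=\lfloor m^\alpha\rfloor$. We may assume that $m$ is large.

### 4.2 Blocks

Fix a regular part $\sigma$. Form a random triangulation of $[0,\bar p]^2$ from $r=\lceil m/g^2\rceil$ lines of $\mathcal A$. We regard its triangles as closed. The interior of each is crossed by $O(g^2\log m)$ lines of $\mathcal A$, and any line meets $O(r)$ triangles. There are $O(\chi r)$ triangles in total, because $r^2\le mr$ for $d=3$ and the lines are parallel for $d=2$.

Cut each sorted set $Y_x$ into *groups* of $g$ consecutive values $y_1<\dots<y_g$. The last group may be shorter. A *block* consists of a value $x\in X$, a group of $Y_x$, and a triangle $\Delta$ that meets at least one of the vertical lines $y=y_i$.

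Each such line meets $\Delta$ in a *chord*, possibly a single point. The *points* of the block are the endpoints of its chords and the intersections of its chords with the lines crossing $\Delta$. A line of $\mathcal A$ that does not cross $\Delta$ can meet a chord only at an endpoint. Hence every candidate of the first kind is a point of some block.

The set $Z_x$ divides the height axis into singletons and open intervals. Those that meet the range between the lowest and highest points of a block are its *bands*. The count $L(x,\cdot)$ is constant on each band.

There are $O(\chi m^2/g)$ bands in total. To see this, fix $x$. There are $O(mr)$ blocks, and the groups span disjoint vertical strips. A horizontal line therefore meets $O(r+m/g)$ of the sets obtained by intersecting a strip with a triangle. Summing over $Z_x$ gives the bound.

The lines crossing $\Delta$ subdivide it. We call the vertices and nonvertical open edges of this subdivision its *pieces*. There are $O(g^4\log^2m)$ pieces, and on each of them $K$ is constant and $E$ is affine. A point of the block is identified by an index $i$ and a piece whose projection on the $y$-axis contains $y_i$.

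A *ranking* is a total order on the points of each block that is decided by a fixed Boolean combination of polynomial inequalities. These may involve $x$, $y_1$, the vertices of $\Delta$, $O(1)$ global constants, and the coordinates and values of $G,E,K$ at the two points compared.

### 4.3 The best point of each band

**Proposition 4.2.** *Given a ranking, the best point of every nonempty band of every block can be found in total expected time $\tilde O(\chi m^2/g^{\gamma/2})$.*

*Proof.* Put $h=\lceil g^{\gamma/2}\rceil$.

*Sampling.* Sample all chord endpoints. Sample each pair of a chord and a crossing line independently with probability $1/h$, and keep its intersection point if there is one. There are $O(\chi mr)$ chords and $\tilde O(\chi m^2)$ such pairs. The sample can thus be generated, evaluated and sorted in expected time $\tilde O(\chi m^2/h)$.

Consider the sets consisting of all points of a block in some height interval, possibly restricted to those better than a given point. There are $m^{O(1)}$ such sets. By a union bound, with probability at least $1-m^{-3}$, every such set that avoids the sample has at most $\bar h=O(h\log m)$ points.

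*Probes.* Let $t$ be a sample point of height $z_t$, and let $\rho$ be zero or a power of two. We use two types of *probes* anchored at $t$.

- A *plain* probe contains the points of the block with height in $(z_t,z_t+\rho]$, or those with height in $[z_t-\rho,z_t)$.
- A *ranked* probe uses the corresponding closed interval and contains only the points better than $t$.

Nonzero height differences lie between $2^{-O(B)}$ and $2^{O(B)}$. We therefore need only $O(B)$ *shapes*, each consisting of a type, a direction and a value of $\rho$. A probe is determined by its anchor and shape, without reference to $Z_x$.

For each band, we choose $O(B)$ probes that avoid the sample and together contain the best point of the band, unless that point is sampled.

The extreme heights of the block are sampled. The open gap between consecutive sample heights $z^-<z^+$ is covered by two plain probes, one from each end, with $\rho$ the largest power of two strictly below $z^+-z^-$. Covering at most two gaps deals with the part of the band outside the range of its own sample heights. This is the whole band if it has no sample point.

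For the rest, let $t_0$ be the best sample point of the band. Let $t_{i+1}$ be the best sample point of the band strictly higher than $t_i$. This gives heights $z_0<\dots<z_k$, where $z_k$ is the highest sample height in the band. A ranked probe anchored at $t_i$ avoids the sample if its interval lies in $(z_{i-1},z_k]$, or in $[z_0,z_k]$ when $i=0$. Starting with $i=0$, proceed as follows.

1. Take the upward ranked probe from $t_i$ with the largest $\rho\le z_k-z_i$. Let $z_j$ be the last of the heights that it reaches. Stop if $j=k$.
2. Cover $[z_j,z_{j+1}]$ by an upward ranked probe from $t_j$ and a downward ranked probe from $t_{j+1}$. Use the largest power of two strictly below $z_{j+1}-z_j$. Return to step 1 with $i=j+1$.

Each round at least halves $z_k-z_i$, so $O(B)$ probes cover $[z_0,z_k]$. The heights below $z_0$ are treated symmetrically. All these anchors lie in the band, so an unsampled best point beats each of them and belongs to one of the probes. In total there are $\tilde O(\chi m^2/g)$ probes.

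*Tables.* An anchor is specified by a row $(x,y)$ with $y\in Y_x$ and a column $(\Delta,\ell)$. Here $\ell$ is a line that crosses $\Delta$ or supports a nonvertical side of it. The row also determines the group.

Sort all rows by $y$, regardless of $x$, and cut them into at most $\chi$ sets of at most $m$ consecutive rows. Each set spans a vertical slab. A triangle meeting a slab either meets one of its two bounding lines or lies in its interior. The number of incidences between slabs and triangles is thus $O(\chi r)$, and the slabs need $\tilde O(\chi m)$ columns in total. All anchors therefore lie in $\tilde O(\chi)$ tables of size $m\times m$.

A slot consists of three indices: the piece of the anchor, a member $y_i$ of the group, and the piece of a second point. There are at most $g^{10}$ slots. For a given shape, the predicate states that:

- the first piece lies on $\ell$ and its projection contains $y$;
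- the projection of the second piece contains $y_i$;
- the second point belongs to the probe of this shape anchored at the first.

The row supplies $x,y,y_1,y_i,G(x,y)$ and $G(x,y_i)$. The column supplies $\Delta$, $\ell$, the two pieces, the formulas for $E$ and $K$ on them, $\rho$ and the global constants. Unused slots are flagged as false. This is a predicate as in Proposition 4.1, and its true slots correspond bijectively to the points of the probe.

For each table and shape, divide the probes into batches of at most $m^2/g$. There are $\tilde O(\chi)$ batches overall. Hence, for any weights, we obtain the total weight of the true slots of every probe in expected time $\tilde O(\chi m^2/g^\gamma)$.

*Listing.* We recover the points by random isolation (Seidel, 1995). Draw $\tilde O(h)$ subsets of the slots, each containing every slot independently with probability $1/\bar h$. For each subset and probe, compute the number of true slots in the subset and the sum of their indices. When the number is one, the sum identifies a point.

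If a probe has at most $\bar h$ points, a subset isolates any given one with probability $\Omega(1/\bar h)$. All probes are therefore listed with probability $1-O(m^{-3})$. We verify this against their total counts, and enumerate all points if the verification fails.

Finally, we compare the listed and sampled points of each band. The expected cost is $\tilde O(\chi m^2/h+h\chi m^2/g^\gamma)$, as claimed. □

The third price is what keeps the tables small. Many values of $x$ share the same lines $\mathcal A$, so a slab can hold many rows while meeting few triangles. With two prices, parallel lines have the same effect.

## 5 Breakpoint selection algorithm (BSA)

Given an incumbent value $\lambda$, we want to decide whether a regular part contains a candidate with $F>\lambda$. A ranking has no access to $L$ or $Z_x$. We remove this dependence differently for the two kinds of candidates.

### 5.1 Candidates of the first kind

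**Proposition 5.1.** *Whether some candidate of the first kind has $F>\lambda$ can be decided in expected time $\tilde O(\chi m^2/g^{\gamma/2})$.*

*Proof.* Since $z>x$ on $\sigma$, equation (2) shows that $F>\lambda$ is equivalent to

$$L(x,z)>\frac{\lambda-G(x,y)-E(z)-(z-y)K(y,z)}{z-x}. \tag{3}$$

The right-hand side is the number of customers who must prefer $z$ to $x$ for the revenue to reach $\lambda$.

Rank first the points that lie in $\sigma$, in increasing order of this number, and then all other points. Break ties by the coordinates. This is a ranking. Since $L$ is constant on a band, if any point of the band in $\sigma$ satisfies (3), then so does its best point.

Apply Proposition 4.2 and evaluate the selected points in $\sigma$. If none exceeds $\lambda$, no candidate of the first kind does. To make the test exact in the other direction too, give each piece a flag stating whether it lies on a line of $\mathcal A$, and rank unflagged points with those outside $\sigma$. The flag is one more item of column data in the proof of Proposition 4.2. Only selected points that are candidates are then evaluated. □

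### 5.2 Candidates of the second kind

**Proposition 5.2.** *The best candidate of the second kind, if there is one, can be found in expected time $\tilde O(\chi m^2/g^{\gamma/2})$.*

*Proof.* A *query* consists of $x\in X$, $\theta\in Z_x$ and a group of $Y_x$. By (2), it suffices to maximize

$$G(x,y_i)+(\theta-y_i)K(y_i,\theta) \tag{4}$$

over the members with $(x,y_i,\theta)\in\sigma$, for each of the $O(\chi m^2/g)$ queries. We break ties in favor of the smaller $y_i$ and discard queries with no such member.

We answer a query by evaluating all its members in three cases:

- some member lies outside $\sigma$;
- the segment $[y_1,y_g]\times\{\theta\}$ is not contained in one triangle;
- $K(y_g,\theta)-K(y_1,\theta)>g^2$.

For fixed $x$ and $\theta$, these cases concern at most $2$, $O(r)$ and $m/g^2$ groups, by convexity, the zone theorem and monotonicity respectively. They cost $\tilde O(\chi m^2/g)$ in total.

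Every other query belongs to a block whose chord at $y_1$ has a height range $[\zeta^-,\zeta^+]$ containing $\theta$. We show that in most blocks the factor $\theta-y_i$ in (4) can be replaced by $\zeta^+-y_i$.

For members $y<y'$ of the group and an integer $0\le s\le g^2$, define

$$\Gamma(z,k)=G(x,y')-G(x,y)+s(z-y')-(y'-y)k.$$

When $s=K(y',\theta)-K(y,\theta)$, the member $y'$ beats $y$ in (4) exactly if $\Gamma(\theta,K(y,\theta))>0$. The function $\Gamma$ is nondecreasing in $z$ and decreasing in $k$. Thus $z\mapsto\Gamma(z,K(y,z))$ is nondecreasing.

Call a block *unstable* if, for some $(y,y',s)$, this function is positive at $\zeta^+$ but not at $\zeta^-$. For fixed $(y,y',s)$, all chords with this property share a segment of positive length, so they belong to at most two triangles. Each group therefore has $O(g^4)$ unstable blocks. We find them by binary search over the sorted chords at $y_1$.

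An unstable block has $\tilde O(g^3)$ distinct heights. At each of them, and between consecutive ones, the functions (4) are affine in $\theta$ wherever the query segment lies in the triangle. We compute their upper envelopes in time $\tilde O(g^4)$ and answer each query by binary search. The preprocessing costs $\tilde O(g^8+r)$ per group, which is within the claimed bound.

In a stable block, we have

$$\Gamma(\theta,K(y,\theta))\le\Gamma(\zeta^+,K(y,\theta))\le\Gamma(\zeta^+,K(y,\zeta^+)).$$

The outer terms are both positive or both nonpositive, so the middle term behaves in the same way. The replacement thus changes no comparison between members.

Rank the points $(y_i,z)$ of the block by decreasing value of

$$G(x,y_i)+(\zeta^+-y_i)K(y_i,z),$$

breaking ties by smaller $y_i$ and then smaller $z$. This is a ranking, because $\zeta^+$ is the minimum of at most two affine functions of $y_1$ determined by $\Delta$. Blocks without queries are skipped.

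On the chord at $y_i$, the lowest point of height at least $\theta$ has count $K(y_i,\theta)$. Higher points have no larger count, and $\zeta^+\ge\theta>y_i$. Hence the best point of the block with height at least $\theta$ identifies the maximizer of (4). Proposition 4.2 gives the best point of each band, and one downward scan of the bands answers all queries of the block. □

### 5.3 The algorithm

To pass from decision to optimization, we visit the parts in random order (Chan, 1999).

**Algorithm 1: Breakpoint selection algorithm (BSA)**

```
Result: an optimal solution of (1)
incumbent ← any feasible price vector;  λ ← its revenue
for each subproblem of Section 3.1 do
    partition P as in Proposition 3.2
    search every non-regular part directly; update incumbent and λ
    for each regular part σ, in uniformly random order do
        if Propositions 5.1 and 5.2 find a candidate with F > λ then
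            search σ directly; update incumbent and λ
        end
    end
end
return incumbent
```

**Theorem 5.3.** *There is an absolute constant $\varepsilon>0$ with the following property. For every fixed $J\ge3$, the BSA solves the uncapacitated CPP (1) with $B$-bit rational data exactly, in expected time $B^{O(1)}M^{J-\varepsilon}$. The same holds for $J=2$ with a common ratio.*

*Proof.* The solution $p^*$ of Proposition 3.1 lies in some part of some subproblem. If that part is searched directly, an optimal solution is found. Otherwise the part is regular, $p^*$ is a candidate, and the tests certify $F(p^*)\le\lambda$. The output is therefore always optimal.

After a regular part has been processed, $\lambda$ is at least the value of its best candidate. A regular part is thus searched directly only if its best candidate exceeds those of all earlier regular parts. In a random order, this happens $O(\log M)$ times per subproblem in expectation.

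Since $g=\Omega(M^{2\alpha/5})$, the expected cost of a subproblem is

$$\tilde O\!\left(M^{d-1/10}+M^{3d/5}\,\frac{m^d}{g^{\gamma/2}}+m^d\right)=\tilde O(M^{d-\varepsilon}),\qquad \varepsilon=\min\Big\{\frac1{10},\frac{\alpha\gamma}5\Big\}.$$

There are $O(M^{J-d})$ subproblems. □

## 6 Two prices with arbitrary coefficients

We now encode constraint satisfaction in the CPP. Chinese remainder encodings are a familiar tool in fine-grained reductions; see for example Chen (2020). The step specific to pricing is to make the revenue nearly constant apart from the penalties for violated constraints.

**Proposition 6.1.** *Fix $J\ge2$. Consider $k$ variables with domain $\{0,\dots,q-1\}$, divided into $J$ equal classes, and assume that $(q,2q]$ contains at least $k$ primes. Let each of $\mu\ge1$ constraints, given by tables, involve at most $w$ variables from at most two classes. One can construct a CPP with $J$ prices and at most*

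$$M=O\big(\mu^2(2q)^{k/J+2w}\big)$$

*customers whose optimal value determines whether the constraints are satisfiable. Its data have $O(\log M)$ bits, and the construction takes $\tilde O(M)$ time.*

*Proof.* Put $H=(2q)^{k/J}$ and $Q=(2q)^w$. Let $p_j\in[2j-1,2j]$, and write $\xi_j=H(p_j-2j+1)$ and $\xi_0=0$. Then $1\le p_j-p_i\le2J$ whenever $i<j$.

*Tests.* Give each variable its own prime in $(q,2q]$. An integer $\xi_j\in[0,H]$ encodes the variables of class $j$ by its residues, and every assignment has an encoding.

For a constraint on classes $i<j$, let $u$ and $v$ be the products of the primes of its variables in classes $i$ and $j$ respectively. A constraint within one class is paired with any other class. At integer points, the form

$$\ell=u\xi_j-v\xi_i$$

determines $\xi_i\bmod u$ and $\xi_j\bmod v$, since $u$ and $v$ are coprime. The constraint, including the requirement that its residues lie in the domain, thus becomes a *test* $\ell\in A$ for a set $A\subseteq\mathbb Z$.

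Add the tests $\xi_j-\xi_0\in\mathbb Z$, for a total of $T=\mu+J$ tests. If the constraints are satisfiable, some price vector passes all tests. Otherwise every price vector has $\operatorname{dist}(\ell,A)\ge1/(4Q)$ for some test. Indeed, if all distances were smaller, rounding $\xi$ would change each form by less than $1/2$ and give an integer point passing all tests.

*Customer families.* Let $i<j$. Let $\ell$ be a test form or the form $p_j-p_i$, with range $[\ell^-,\ell^+]$ over the price box. Let $\Phi\ge0$ be nonincreasing on this range, with integer Lipschitz constant $\Lambda\ge1$.

For each $t=1,\dots,\lfloor\Phi(\ell^-)\rfloor$, let $\theta_t$ be the largest multiple of $1/\Lambda$ in the range with $\Phi(\theta_t)\ge t$. Create a customer choosing between $i$ and $j$, with $U_j-U_i=\theta_t-\ell$. This is possible with negative price coefficients. If $i\ge1$, give the opt-out a utility so low that it is never chosen.

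Between $\Phi(\ell)-2$ and $\Phi(\ell)$ of these customers buy $j$. Their total payment is therefore

$$\lfloor\Phi(\ell^-)\rfloor\,p_i+(p_j-p_i)\Phi(\ell), \tag{5}$$

less an error in $[0,4J]$.

*Penalties.* Put $E_0=4J(T+J^2)$ and $\omega=12QE_0$. For each test, create the family with

$$\Phi(\ell)=\omega\big(\ell^++1-\ell-\min\{1,\operatorname{dist}(\ell,A)\}\big).$$

The terms (5) sum to a quadratic polynomial in $p$, with coefficients $O(T\omega QH)$, minus the penalty

$$\omega\sum_{\text{tests}}(p_j-p_i)\min\{1,\operatorname{dist}(\ell,A)\}.$$

*Cancelling the polynomial.* For any $a,b$, put $C=\lceil4J^2(|a|+|b|)\rceil$. The function $\Phi(\ell)=C/\ell+a\ell+b$ is nonnegative and nonincreasing on $[1,2J]$. With $\ell=p_j-p_i$, its family contributes to (5) a multiple of $p_i$ and

$$C+a(p_j-p_i)^2+b(p_j-p_i).$$

First use one such family for each pair $1\le i<j$ to cancel the monomial $p_ip_j$. Then use one for each pair $(0,j)$ to cancel $p_j^2$ and $p_j$.

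The revenue is now a known constant $F_0$, minus the penalty, minus an error in $[0,E_0]$. Its maximum is at least $F_0-E_0$ in the satisfiable case and at most $F_0-3E_0$ otherwise. There are $O(T\omega QH)=O(\mu^2Q^2H)$ customers, and each threshold is found by binary search. □

**Theorem 6.2.** *Suppose that every two-price CPP can be solved in time $B^{O(1)}M^{2-\delta}$, for some $0<\delta\le1$. Then satisfiability of CNF formulas with $\nu$ variables and $\nu^{O(1)}$ clauses of unrestricted width can be decided in time $2^{(1-\delta/2)\nu+o(\nu)}$. The same implication holds for expected running times.*

*Proof.* Let there be $\mu$ clauses, and put $w=\lceil2\log_2(\mu+1)\rceil$. First consider a formula of width at most $w$ on $\nu'\le\nu$ variables. Pack the Boolean variables into an even number of variables with domain size $q=2^{\lceil\sqrt\nu\rceil}$, and split these into two equal classes. Proposition 6.1 gives $M=2^{\nu'/2+o(\nu)}$. Such a formula is therefore decided in time $2^{(1-\delta/2)\nu'+o(\nu)}$.

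For unrestricted width we use the reduction of Schuler (2005). Truncate every clause to its first $w$ literals and decide the resulting formula. If it is satisfiable, so is the original. Otherwise any satisfying assignment falsifies the first $w$ literals of some long clause, and we recurse on these at most $\mu$ partial assignments.

At depth $t$ there are at most $\mu^t$ formulas, each with at most $\nu-tw$ variables. Since $\mu\,2^{-(1-\delta/2)w}\le1$, the total cost is as stated. □

We know of no such satisfiability algorithm. Several fine-grained hypotheses were refuted in 2026, which is why we state the result as a reduction. Kundu et al. (2026) discuss related satisfiability hypotheses that remain open.

Proposition 6.1 also explains why matrix multiplication appears in the BSA. Detecting a $k$-clique in a graph with $q$ vertices is a constraint problem with $w=2$. A pricing algorithm with exponent $a\ge1$ for $J$ prices therefore detects $k$-cliques in time $q^{ak/J+O(1)}$, for every fixed multiple $k$ of $J$. For $a<J$, the known ways to reach such a bound rely on fast matrix multiplication (Nešetřil & Poljak, 1985).

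## 7 Conclusions

For every fixed number of prices from three on, the uncapacitated CPP with rational data can be solved exactly, in expected time, with a smaller exponent than breakpoint enumeration. The same holds for two prices with a common coefficient ratio. For two prices with arbitrary coefficients, any reduction of the exponent would give an exponential improvement for satisfiability of polynomial-size CNF formulas.

The constant $\varepsilon$ is very small and we have not computed it. It remains open whether the saving can grow linearly with $J$, and whether the number of arithmetic operations can be made independent of the bit length, as it is for the BEA. Capacities are also left open, since they couple the choices of different customers and Proposition 3.3 does not cover them.
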